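\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\Pg}{P_{\mathrm{guess}}}

\title{A Short Proof of Quantum Min-Entropy Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\emph{Min-entropy sampling} says that if a string is hard to guess, then so is a random selection of its bits. Wullschleger proved such a theorem for the non-smooth min-entropy conditioned on a quantum system. His proof rests on list decoding and quantum-proof extractors. Later arguments use the collision entropy or the pretty good measurement.

We give a short proof that uses none of these tools. We average the measurement operators that guess the sample and raise the average to a power. After scaling, these powers form a measurement that guesses the whole string. It follows that if an $n$-bit string has conditional min-entropy at least $H(\delta)n$, where $H$ is the binary entropy and $0\le\delta\le 1/2$, then a uniformly chosen set of $k$ of its bits has conditional min-entropy at least $\delta k/3$. This contains Wullschleger's theorem, with better constants. For fixed $0<\delta<1/2$ and $k=o(n)$, the same argument gives the optimal bound $(1-\delta+o(1))^k$ on the probability of guessing the sample.
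\end{abstract}

\section{Introduction}

Suppose that an adversary holds a quantum system $Q$ correlated with a string $X\in\{0,1\}^n$, and is unlikely to guess all of $X$. We announce a random set $T$ of $k$ positions and ask only for the substring $X_T$. Is the chance of success exponentially small in $k$? Questions of this kind arise when a key is extracted from a small part of a long string, as in the work of Vadhan \cite{Vad04}. The difficulty in the quantum case is that the measurement may depend on $T$, and measurements for different sets need not be compatible.

K\"onig and Renner \cite{KR11} proved a sampling theorem for the smooth min-entropy of blocks. A closely related subject is that of \emph{random access codes} \cite{ANTV99}, where $X$ is uniform and $Q$ has $m$ qubits. Nayak \cite{Nay99} treated $k=1$, and Ben-Aroya, Regev and de~Wolf \cite{BRW08} obtained exponential decay in $k$ at storage rates $m/n$ below $1/(2\ln 2)$.

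The main theorem of Wullschleger \cite[Theorem~5]{Wul10} gives exponential decay at every positive min-entropy rate. Its proof chains four results: approximate list decoding of the XOR code \cite{IJK06}, the construction of extractors from such codes \cite{DV10}, the quantum security of one-bit extractors \cite{KT08}, and a reduction from substrings to parities \cite{BRW08}.

Dupuis, Fawzi and Wehner \cite{DFW15} later obtained better sampling rates from a general theorem on the collision entropy. For classical $X$, their approach can be phrased in terms of the \emph{pretty good measurement}, and this is the simplest earlier route we know. One observes that this measurement for $X$ restricts to the one for $X_T$. One then applies the theorem of Barnum and Knill \cite{BK02} that its success probability is at least the square of the optimum. Finally, one treats error patterns of small and of large weight separately. Lin and de~Wolf \cite{LW25} use the first two steps for single bits. Suruga \cite[Appendices~B and~C]{Sur26} reproves a version of Wullschleger's theorem by list decoding, and also derives its application to communication directly from the pretty good measurement.

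\subsection{Contribution}

We prove a sampling theorem (Theorem~\ref{thm:main} in Section~\ref{sec:main}) directly from the definition of the guessing probability. The only facts about operators that we use are Jensen's inequality for an observable and the bounds $\|A+B\|\le\|A\|+\|B\|$ and $\|AB\|\le\|A\|\|B\|$. We need no codes or extractors, no second notion of entropy, no theorem on near-optimal measurements, and no case distinction on error patterns. Wullschleger's theorem follows by substitution, in its full range of parameters.

\begin{corollary}[Theorem~5 in \cite{Wul10}]\label{cor:wul}
Let $\rho_{XQ}$ be a cq-state with $X\in\{0,1\}^n$, and let $T$ be uniform among the subsets of $[n]$ of size $k$. Suppose that $\log\frac1p\le k/12-5$ and
\[
\Hmin(X\mid Q)\ \ge\ H\Big(\frac6k\log\frac{17}p\Big)n+8\log\frac{12}p+3\;.
\]
Then $\Hmin(X_T\mid TQ)\ge\log\frac1p$.
\end{corollary}

The argument also avoids the square root that the Barnum--Knill theorem costs. In Section~\ref{sec:rac}, which is not needed for Corollary~\ref{cor:wul}, we tune its one parameter and get the optimal sampling exponent for fixed entropy rate and $k=o(n)$. For random access codes we obtain the following.

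\begin{corollary}\label{cor:rac}
Let $m<n$ and $\delta=H^{-1}(1-m/n)$. Every $k$-out-of-$n$ random access code on $m$ qubits has success probability at most
\[
\min\big\{\,2^{-\delta k/3},\ (1-\delta)^k e^{k^2/(2n)}\,\big\}\;.
\]
\end{corollary}

The individual ideas have precedents. Expanding a correct guess into parities is taken from \cite{BRW08}, and is also used in \cite{Wul10}. High moments of an acceptance operator are used against quantum advice by Liu \cite{Liu23}, together with Jensen's inequality, and in an operator-norm form by Hhan, Jo and Liu \cite{HJL26}. Bounding a moment by replacing Fourier coefficients with nonnegative majorants goes back to Hardy and Littlewood \cite{HL35}. Our contribution is their combination in Lemma~\ref{lem:moment}, which to our knowledge is new.

\section{Preliminaries}

We write $\log$ for the logarithm to base $2$ and $[n]$ for $\{1,\dots,n\}$. Throughout, $1\le k\le n$. The binary entropy is $H(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$, and $H^{-1}$ is its inverse with values in $[0,\frac12]$. The term $-(1-\delta)\log(1-\delta)$ is concave and equals $\delta$ at $0$ and at $\frac12$. Hence
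\begin{equation}\label{eq:H}
H(\delta)\ \ge\ \delta\log\tfrac1\delta+\delta\qquad\text{for }0<\delta\le\tfrac12\;.
\end{equation}
For a string $x$ and a set $s$ of positions, $|x|$ is the number of ones in $x$, $x_s$ is the restriction of $x$ to $s$, and $\chi_s(x):=\prod_{i\in s}(-1)^{x_i}$. The operator norm is denoted by $\|\cdot\|$.

A cq-state $\rho_{XQ}$ consists of a distribution $P_X$ and a state $\rho_x$ of $Q$ for each $x$. Its \emph{guessing probability} and \emph{min-entropy} are
\[
\Pg(X\mid Q):=\sup_{\{F_x\}}\sum_xP_X(x)\tr(\rho_xF_x)\;,\qquad
\Hmin(X\mid Q):=-\log\Pg(X\mid Q)\;,
\]
where $F_x\ge0$ and $\sum_xF_x=I$. Allowing $\sum_xF_x\le I$ gives the same value, since the remainder can be added to any one $F_x$.

The random set $T\subseteq[n]$ is always independent of $XQ$ and known to the adversary. Thus $\Pg(X_T\mid TQ)$ is the average of $\Pg(X_t\mid Q)$ over the values $t$ of $T$.

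\section{A Sampling Theorem from Moments}\label{sec:main}

We first turn a strategy for guessing $X_T$ into one for guessing $X$. The cost is a number $Z_r$ that depends only on the distribution of $T$ and on an integer $r$. We then estimate $Z_r$ for uniform sampling.

\begin{lemma}\label{lem:moment}
Let $\rho_{XQ}$ be a cq-state with $X\in\{0,1\}^n$, and let $T\subseteq[n]$ have any distribution. For an integer $r\ge1$, put
\[
a(x):=\Pr_T[x_T=0]\;,\qquad Z_r:=\sum_{x\in\{0,1\}^n}a(x)^r\;.
\]
Then
\[
\Pg(X_T\mid TQ)^r\ \le\ Z_r\cdot\Pg(X\mid Q)\;.
\]
\end{lemma}

\begin{proof}
For each set $t$, take any POVM $\{E^t_z\}_{z\in\{0,1\}^t}$ for guessing $X_t$, and let $A_x:=\E_T\big[E^T_{x_T}\big]\ge0$. This strategy succeeds with probability $q:=\sum_xP_X(x)\tr(\rho_xA_x)$. We claim that $\sum_xA_x^r\le Z_rI$.

Let $S$ be uniform among all subsets of $T$, and let $U:=\sum_z\chi_S(z)E^T_z$. Then $-I\le U\le I$, so $\|U\|\le1$. For fixed $T$, the average of $\chi_S(x)\chi_S(z)$ over $S$ is $1$ if $z=x_T$ and $0$ otherwise. Therefore
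\[
A_x=\E\big[\chi_S(x)\,U\big]\qquad\text{and}\qquad a(x)=\E\big[\chi_S(x)\big]\;.
\]
Take $r$ independent copies $(S_i,U_i)$ of $(S,U)$, and let $N:=\sum_x\chi_{S_1}(x)\cdots\chi_{S_r}(x)$. By independence,
\[
\sum_xA_x^r=\E\big[N\,U_1\cdots U_r\big]\qquad\text{and}\qquad Z_r=\E[N]\;.
\]
A product of parities is a parity, so $N$ is $0$ or $2^n$. In particular $N\ge0$. Since $\|U_1\cdots U_r\|\le1$, we get $\|\sum_xA_x^r\|\le\E[N]=Z_r$, which proves the claim.

We may therefore use the operators $F_x:=A_x^r/Z_r$ to guess $X$, and so
\[
Z_r\cdot\Pg(X\mid Q)\ \ge\ \sum_xP_X(x)\tr(\rho_xA_x^r)\ \ge\ q^r\;.
\]
The last step is Jensen's inequality $\E[Y^r]\ge\E[Y]^r$, where $Y\ge0$ is obtained by drawing $x$ from $P_X$ and measuring the observable $A_x$ on $\rho_x$.
\end{proof}

If $T$ is uniform of size $k$, then
\begin{equation}\label{eq:a}
a(x)\ \le\ (1-|x|/n)^k\;.
\end{equation}
Indeed, draw the positions one at a time. As long as only zeros of $x$ have been drawn, the fraction of zeros among the remaining positions is at most $1-|x|/n$.

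\begin{theorem}\label{thm:main}
Let $\rho_{XQ}$ be a cq-state with $X\in\{0,1\}^n$, let $T$ be uniform among the subsets of $[n]$ of size $k$, and let $0\le\delta\le\frac12$. If $\Hmin(X\mid Q)\ge H(\delta)n$, then
\[
\Hmin(X_T\mid TQ)\ \ge\ \delta k/3\;.
\]
\end{theorem}

\begin{proof}
We may assume $\delta>0$. Let $L:=\log\frac1\delta\ge1$ and $r:=\lceil 2Ln/k\rceil$. Since $k\le n$, we have $2L\le rk/n\le3L$. By \eqref{eq:a}, $a(x)^r\le e^{-rk|x|/n}\le\delta^{2|x|}$. Summing over $x$ gives
\[
\log Z_r\ \le\ n\log(1+\delta^2)\ \le\ 2\delta^2n\ \le\ \delta n\;.
\]
Lemma~\ref{lem:moment} and \eqref{eq:H} now yield
\[
\Hmin(X_T\mid TQ)\ \ge\ \frac{H(\delta)n-\delta n}{r}\ \ge\ \frac{\delta Ln}{r}\ \ge\ \frac{\delta k}3\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wul}]
The conclusion is trivial for $p\ge1$, so let $0<p<1$ and put $\delta:=\frac6k\log\frac{17}p$. As $\log17<5$, the first hypothesis gives $0<\delta<\frac12$. The second gives $\Hmin(X\mid Q)\ge H(\delta)n$. By Theorem~\ref{thm:main},
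\[
\Hmin(X_T\mid TQ)\ \ge\ 2\log\frac{17}p\ \ge\ \log\frac1p\;.\qedhere
\]
\end{proof}

At min-entropy rate $c$, Theorem~\ref{thm:main} gives the bound $H^{-1}(c)\,k/3$. It thus also implies Corollary~1 of \cite{Wul10}, where the bound is $H^{-1}(c/2)\,k/6-5$.

\section{Lower Bounds for Random Access Codes}\label{sec:rac}

Above, we chose $r$ to keep the arithmetic short. A more careful choice gives a sharper bound when $k$ is small compared to $n$.

\begin{theorem}\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\Pg(X_T\mid TQ)\ \le\ (1-\delta)^k\,e^{k^2/(2n)}\;.
\]
\end{theorem}

\begin{proof}
We may assume $\delta>0$. Let $\eta:=\frac{k}{(1-\delta)n}\le\frac{2k}n$. From \eqref{eq:a} and the inequality $u\le e^{u-1}$ for $u=\frac{1-|x|/n}{1-\delta}$, we get $a(x)\le(1-\delta)^ke^{\eta(\delta n-|x|)}$. Hence
\[
Z_r\ \le\ (1-\delta)^{kr}e^{n\varphi(r\eta)}\;,\qquad\text{where }\varphi(\theta):=\delta\theta+\ln(1+e^{-\theta})\;.
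\]
At $\theta_0:=\ln\frac{1-\delta}\delta\ge0$ we have $\varphi(\theta_0)=H(\delta)\ln2$ and $\varphi'(\theta_0)=0$. Moreover, $\varphi''(\theta)=e^\theta/(1+e^\theta)^2\le\frac14$ for all $\theta$. Choose $r:=\lfloor\theta_0/\eta\rfloor+1$, so that $|r\eta-\theta_0|\le\eta$. By Taylor's theorem,
\[
n\varphi(r\eta)\ \le\ nH(\delta)\ln2+\frac{n\eta^2}8\ \le\ nH(\delta)\ln2+\frac{k^2}{2n}\;.
\]
Lemma~\ref{lem:moment} gives $\Pg(X_T\mid TQ)^r\le(1-\delta)^{kr}e^{k^2/(2n)}$. Now take $r$th roots and use $r\ge1$.
\end{proof}

For fixed $0<\delta<\frac12$ and $k=o(n)$, this bound is $(1-\delta+o(1))^k$. The usual Hamming sphere example shows that it is optimal, even with trivial $Q$. For large $n$, let $w$ be the least integer with $\binom nw\ge2^{H(\delta)n}$, and let $X$ be uniform among the strings of weight $w$. Then $\Hmin(X)\ge H(\delta)n$, and $w/n\to\delta$ because $\log\binom nw=nH(w/n)+O(\log n)$. The guess $X_T=0$ is correct with probability
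\[
\prod_{i=0}^{k-1}\Big(1-\frac w{n-i}\Big)\ \ge\ \Big(1-\frac w{n-k}\Big)^k\ =\ (1-\delta-o(1))^k\;.
\]

A \emph{$k$-out-of-$n$ random access code} on $m$ qubits assigns an $m$-qubit state $\rho_x$ to each $x\in\{0,1\}^n$. Its success probability is $\Pg(X_T\mid TQ)$ for uniform $X$ and uniform $T$ of size $k$. An upper bound on this average also bounds the worst-case success probability.

\begin{proof}[Proof of Corollary~\ref{cor:rac}]
We use Nayak's dimension bound \cite{Nay99}: since $\rho_x\le I$, every POVM satisfies
\[
2^{-n}\sum_x\tr(\rho_xF_x)\ \le\ 2^{-n}\tr I\ =\ 2^{m-n}\;.
\]
So $\Hmin(X\mid Q)\ge n-m=H(\delta)n$, and Theorems~\ref{thm:main} and~\ref{thm:sharp} apply.
\end{proof}

\section{Open Problems}

The factor $e^{k^2/(2n)}$ in Theorem~\ref{thm:sharp} comes from rounding $r$ to an integer. We do not know whether it can be removed. Our bounds also do not determine the best exponent when $k$ is a constant fraction of $n$.

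\end{document}
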